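\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\textnormal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}

\title{Composite Neyman--Pearson testing is NP-hard:\\ a complexity dichotomy for utility-optimal e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neyman--Pearson lemma for e-values describes the optimal e-value for a given utility of evidence, but does not say whether it can be found efficiently. We answer this question for i.i.d.\ data on a finite sample space, a null hypothesis that is a polytope of distributions, and a simple alternative. We consider all non-decreasing, upper semicontinuous utilities of sublinear growth that are finite on $(0,\infty)$ and reward some evidence above 1. Log utility and power utilities with a rational exponent can be optimized in polynomial time. Our main result is that every utility outside the log and power family is intractable. For each fixed sample size $n\geq2$, it cannot be optimized to accuracy $\eta$ in time polynomial in the input length and $1/\eta$, unless $\mathsf{P}=\mathsf{NP}$. In particular, finding the most powerful randomized test to inverse polynomial accuracy is $\mathsf{NP}$-hard, already for two observations from a mixture with known components. Without any complexity assumption, we also show that log and power utilities are the only ones in this class for which betting is always optimal.
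\end{abstract}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ are i.i.d., and that we seek evidence against the hypothesis that their distribution lies in a convex set $H$, in favor of an alternative $Q$. The classical answer is a most powerful test. The usual answer in the e-value literature is a log-optimal e-value. \citet{koning} treats both as instances of one problem, indexed by a utility function $U$:
\begin{align}\label{opt:main}
\textnormal{maximize } \E^{Q^n}[U(\eps)]\quad\textnormal{over } \eps\geq0 \textnormal{ with } \E^{P^n}[\eps]\leq1\textnormal{ for every }P\in H.
\end{align}
The choice $U=\log$ gives the log-optimal e-value. The choice
\begin{align*}
U_\alpha^{\textnormal{NP}}(z)=\min(z,1/\alpha)
\end{align*}
gives the most powerful randomized level $\alpha$ test, rescaled by $1/\alpha$.

Koning shows that the solution has the same form across utilities. Under regularity conditions it is
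\begin{align*}
\eps^*=(U')^{-1}\left(\lambda\frac{dP^*}{dQ^n}\right),
\end{align*}
for a multiplier $\lambda$ and a measure $P^*$ in an enlargement of the hypothesis. He argues that $U$ should be tailored to the application. He also points out that $P^*$ is unknown and depends on $U$, which complicates computation.

We determine for which utilities this difficulty can be overcome. We work in a setting where the hypothesis itself is easy to handle: the sample space is finite and $H$ is a polytope. This covers mixtures of known components with unknown weights, as well as hypotheses defined by finitely many moment inequalities.

\subsection{A dichotomy for utility functions}
Consider the power family
\begin{align*}
U_h(z)=\frac{z^h-1}{h},\quad h<1,
\end{align*}
with $U_0=\log$. For these utilities, it is optimal to solve \eqref{opt:main} for one observation and to multiply the results. For rational $h$, this gives a polynomial-time algorithm.

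Our main contribution is to show that there are no other tractable cases. Let $U$ be non-decreasing, upper semicontinuous, finite on $(0,\infty)$, of sublinear growth and not constant on $[1,\infty)$. It need not be concave. If $U$ is not an affine transformation of some $U_h$, then for each fixed $n\geq2$ no algorithm solves \eqref{opt:main} to accuracy $\eta$ in time polynomial in the input length and $1/\eta$, unless $\mathsf{P}=\mathsf{NP}$.

The utility is fixed in this statement, and only $H$ and $Q$ vary. So the result applies, for example, to the most powerful test at level $5\%$ based on two observations.

\subsection{Contributions to the e-value literature}
Log utility is commonly motivated by long-run growth. Our result gives it a motivation that applies to a single batch of data: in the class above, it belongs to the only family that admits an efficient general-purpose optimizer. Tailoring the utility within this family costs nothing. Any other adjustment, even a cap at a very high level of evidence, changes the complexity of the problem.

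The result also separates e-values from classical tests. Log-optimal e-values and most powerful tests satisfy the same lemma, yet the former are easy to find and the latter are hard. For hypotheses given by moment inequalities, with the level as part of the input, matching the optimal power stays hard even if the level may be exceeded by any constant factor.

Our construction further shows, with no complexity assumption, that the power family is exactly the subclass for which sequential betting always solves \eqref{opt:main}.

\subsection{Related literature}
Optimal e-values for composite hypotheses are studied by \citet{safe} and \citet{numeraire} for log utility, and by \citet{koning} and \citet{constraints} for general utilities. Recent work treats composite alternatives \citep{grow} and constrained e-values in the presence of a least favorable pair \citep{saha}. These results concern existence and structure. Numerical methods for nearly optimal composite tests are developed by \citet{emw} and \citet{ketz}.

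The easy half of our dichotomy is in essence known. That product statistics are optimal between convex hypotheses for multiplicative criteria goes back to work on Hellinger affinities \citep{lecam}, and is the basis of the efficient tests of \citet{gjn}. For log utility, see \citet{safe} and \citet{wang}. An analogue in portfolio choice is the characterization of myopic utilities by \citet{mossin}. \citet{vovk} show that independent e-values can be merged in ways that are not available by betting.

To the best of our knowledge, the hard half is new, including its special case of randomized tests. Known hardness results in testing have other sources. They come from integrality, as in the knapsack problem for non-randomized tests, from decentralization \citep{tsitsiklis}, or from exact summation over exponentially many outcomes \citep{bhatt}. None of these is present for $U^{\textnormal{NP}}_\alpha$ at a fixed sample size. Our proofs use the quadratic program of \citet{motzkin} and, for Theorem \ref{thm:level}, the encoding of two-prover games as quadratic programs \citep{feige,bellare}.

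\section{From optimality to computation}
\subsection{Background: hypotheses and e-values}
Let $\X$ be a finite set, $H$ a polytope of probability distributions on $\X$, and $Q$ a probability distribution on $\X$. We assume that every point in the support of $Q$ has positive probability under some $P\in H$. The i.i.d.\ hypothesis is
\begin{align*}
H^n=\{P^n:P\in H\}.
\end{align*}
An e-value $\eps:\X^n\to[0,\infty)$ is \emph{valid} if $\E^{P^n}[\eps]\leq1$ for every $P\in H$. We write $v_n(H,Q)$ for the supremum of $\E^{Q^n}[U(\eps)]$ over valid e-values.

\subsection{Utility functions}
\begin{dfn}
A utility $U:[0,\infty)\to[-\infty,\infty)$ is \emph{regular} if it is non-decreasing, upper semicontinuous and finite on $(0,\infty)$, satisfies $U(z)/z\to0$ as $z\to\infty$, and has $U(z)>U(1)$ for some $z$. It is a \emph{power utility} if $U=a+bU_h$ for some $a\in\mathbb{R}$, $b>0$ and $h<1$.
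\end{dfn}

Log utility counts as a power utility. The growth condition is the one that \citet{koning} uses for existence. The last condition only removes utilities for which the constant e-value $1$ is always optimal.

\subsection{Two computational tasks}
The input consists of $H$, $Q$ and an accuracy $\eta>0$, all given by rational numbers. The polytope $H$ is given either by a list of its vertices or by a list of linear inequalities. We consider two tasks.
\begin{itemize}
\item \emph{Evaluation}: return a number within $\eta$ of $v_n(H,Q)$.
\item \emph{Optimization}: return a valid e-value $\eps$ with $\E^{Q^n}[U(\eps)]\geq v_n(H,Q)-\eta$.
\end{itemize}
For fixed $n$, an e-value is a table of $|\X|^n$ rational numbers, so its size is no obstacle. When $n$ grows, we allow a product e-value to be reported through its factor.

\section{A dichotomy for utility-optimal e-values}
All proofs are in the appendix.

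\subsection{Power utilities}
\begin{prp}\label{prp:power}
Let $U$ be a power utility. An optimal e-value $\eps_1$ for one observation exists, and $\eps_n=\prod_{i=1}^n\eps_1(X_i)$ is optimal for $n$ observations. If $U=U_h$ with $h$ rational, then both tasks can be solved in time polynomial in $n$, the input length and $\log(1/\eta)$.
\end{prp}

\subsection{All other utilities}
Theorem \ref{thm:main} is our main result.

\begin{thm}\label{thm:main}
Let $U$ be a regular utility that is not a power utility, and fix $n\geq2$. If evaluation or optimization can be solved in time polynomial in the input length and $1/\eta$, then $\mathsf{P}=\mathsf{NP}$. This holds even if $H$ is restricted to be a simplex, given both by its vertices and by inequalities.
\end{thm}

\begin{rmk}[Checking validity]
It is easy to deduce from \citet{motzkin} that checking the validity of a given e-value is hard. This does not imply Theorem \ref{thm:main}, since it is equally true under log utility. The difficulty is to make a hard e-value \emph{optimal}, when the objective is limited to one fixed utility and a product measure $Q^n$.
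\end{rmk}

The dividing line comes from the pointwise problem in the Neyman--Pearson lemma for e-values. For $y>0$, let
\begin{align}\label{dfn:I}
I(y)=\textnormal{the smallest maximizer of } z\mapsto U(z)-yz \textnormal{ on }[0,\infty).
\end{align}
Against a simple hypothesis, the optimal e-value for two observations is, apart from ties, a matrix of the form $I(z_iz_j)$. For a power utility this matrix has rank one. Lemma \ref{lem:eigen} is a strong converse.

\begin{lem}\label{lem:eigen}
If $U$ is regular and not a power utility, then there exist $z_1,\dots,z_\ell>0$ such that the matrix $(I(z_iz_j))_{i,j}$ has at least two positive eigenvalues.
\end{lem}

The proof of Theorem \ref{thm:main} proceeds from here in three steps.

First, the second positive eigenvalue gives a strictly convex arc of distributions on which the validity constraint is tight. We place many distributions along this arc, which we call \emph{anchors}. Strict convexity means that mixing different anchors leaves slack in the constraint.

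Second, we use this slack to give each anchor its own pattern on a set of rare outcomes. We average the $n$-fold products of the anchors and apply $I$ to the resulting density. This gives a candidate e-value, which is optimal whenever it is valid. On the rare outcomes, it induces a quadratic form with many positive and many negative directions.

Third, we use these directions to add one distribution for each vertex of a graph. The candidate is then valid exactly when the graph has no large clique.

\subsection{When is betting optimal?}
A \emph{betting e-value} is a product $\prod_{i=1}^n f_i(X_i\mid X_1,\dots,X_{i-1})$ in which every $f_i(\,\cdot\mid x_1,\dots,x_{i-1})$ is a valid e-value for one observation. The construction above also yields the following unconditional characterization.

\begin{cor}\label{cor:betting}
Let $U$ be regular and $n\geq2$. The following statements are equivalent:
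\begin{enumerate}
\item $U$ is a power utility,
\item for every pair $(H,Q)$, the supremum of $\E^{Q^n}[U(\eps)]$ over betting e-values equals $v_n(H,Q)$.
\end{enumerate}
\end{cor}

\section{Applications to utility functions}
\subsection{Neyman--Pearson utility}
Let $\beta_n(\alpha)$ be the largest power against $Q^n$ of a randomized level $\alpha$ test of $H^n$. Under $U^{\textnormal{NP}}_\alpha$ we have $\beta_n(\alpha)=\alpha v_n(H,Q)$.

\begin{cor}\label{cor:NP}
Fix a rational $\alpha\in(0,1)$ and $n\geq2$. It is $\mathsf{NP}$-hard to compute $\beta_n(\alpha)$, or to find a level $\alpha$ test with this power, up to an error that is inverse polynomial in the input length. This holds when $H$ consists of all mixtures of a given list of distributions.
\end{cor}

One may hope to escape this by allowing the test to exceed its level. For hypotheses given by inequalities, no constant factor is enough.

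\begin{thm}\label{thm:level}
Fix $R\geq1$. Given $H$ by linear inequalities, an alternative $Q$ and rationals $\alpha,\beta\in(0,1)$, it is $\mathsf{NP}$-hard to distinguish $\beta_2(\alpha)\geq\beta$ from $\beta_2(R\alpha)<\beta$.
\end{thm}

The smallest level at which a given power is attainable therefore has no constant-factor approximation in polynomial time, unless $\mathsf{P}=\mathsf{NP}$. The levels used in the proof are exponentially small.

Both results concern small differences in power. Proposition \ref{prp:approx} shows what remains possible when a fixed loss is acceptable. Its first part is the usual grid approximation on a simplex \citep{bomze}, and its second part follows from the num\'eraire inequality \citep{numeraire}.

\begin{prp}[Approximate tests]\label{prp:approx}\leavevmode
\begin{enumerate}
\item Let $H$ have $r$ vertices and let $k>\binom n2$ be an integer. A linear program with $|\X|^n$ variables in $[0,1]$ and at most $r^k$ further constraints yields a level $\alpha$ test with power at least $(1-\binom n2/k)\beta_n(\alpha)$.
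\item Let $\eps_n$ be the log-optimal e-value of Proposition \ref{prp:power} and let $R\geq1$. The test $\min(R\alpha\eps_n,1)$ has level $R\alpha$ and power at least $\beta_n(\alpha)-1/(4R)$.
\end{enumerate}
\end{prp}

By the first part, the inverse polynomial error in Corollary \ref{cor:NP} cannot be replaced by a constant, unless $\mathsf{P}=\mathsf{NP}$.

\subsection{Capped and step utilities}
\citet{koning} connects log utility to Neyman--Pearson utility through the capped family $U_h(\min(z,1/\alpha))$. For every $h\leq1$ and $\alpha\in(0,1)$, this is regular and not a power utility, so Theorem \ref{thm:main} applies. It also applies to his step utilities
\begin{align*}
w_{10}1\{z\geq10\}+w_51\{z\geq20\}+w_11\{z\geq100\},
\end{align*}
for non-negative weights that are not all zero.

The hardness is not caused by kinks or jumps. The smooth and strictly concave utilities $\log(1+z)$ and $\log z+\sqrt z$ are covered as well. The latter is a sum of two tractable utilities.

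\section{Discussion}
Our hardness results are worst-case statements in which the sample space and the number of vertices of $H$ grow. They do not rule out efficient solutions for particular models, such as those with a least favorable distribution in $H$. They do show that outside the power family, an efficient method has to use such structure or accept a coarser approximation.

We leave open whether a fixed loss of power can be hard to achieve when $H$ is given by inequalities, or when $n$ grows with the input. By Proposition \ref{prp:approx}, such a loss would be at most $1/4$. We also have not classified utilities of linear growth.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prp:power}}
\begin{proof}
We may take $U=U_h$ and set e-values to zero outside the support $S$ of $Q$. Valid e-values for one observation are bounded by $B=\max_{x\in S}1/\max_{P\in H}P(x)$, so an optimizer $\eps_1$ exists by compactness. It is positive on $S$. Otherwise, mixing it with the constant $1$ would improve it, because $U_h'(0+)=\infty$. Differentiating along the segment towards a valid $\eps$ gives
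\begin{align}\label{ineq:foc}
\E^Q[\eps_1^{h-1}\eps]\leq\lambda:=\E^Q[\eps_1^h].
\end{align}

Let $P^*=\eps_1^{h-1}Q/\lambda$ on $S$, and zero elsewhere. Then $P^*\leq P$ for some $P\in H$. If not, separating $P^*$ from the closed convex set $H-[0,\infty)^{\X}$ gives $f\geq0$ with $\E^{P^*}[f]>\max_{P\in H}\E^P[f]$, and a multiple of $f$ violates \eqref{ineq:foc}. Hence $(P^*)^n\leq P^n$, and every valid $\eps$ on $\X^n$ satisfies
\begin{align}\label{ineq:focn}
\E^{Q^n}[\eps_n^{h-1}\eps]\leq\lambda^n=\E^{Q^n}[\eps_n^h].
\end{align}
The product $\eps_n$ is valid, and concavity gives $U_h(\eps)-U_h(\eps_n)\leq\eps_n^{h-1}(\eps-\eps_n)$. So $\eps_n$ is optimal.

For the algorithm, note that $\lambda\leq B$. For $h\geq0$ this follows from $\eps_1\leq B$ and $B\geq1$, and for $h<0$ from $\E^Q[U_h(\eps_1)]\geq0$. Taking $\eps\equiv1$ in \eqref{ineq:foc} then gives
\begin{align*}
\eps_1\geq b:=\left(\min_{x\in S}Q(x)/B\right)^{1/(1-h)}\quad\textnormal{on }S.
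\end{align*}
We may therefore maximize over the valid e-values in $[b/2,B]^S$. This convex set contains $[b/2,1]^S$, and linear programming provides a separation oracle for it. The logarithms of $B$, $1/b$ and the Lipschitz constant of the objective are polynomial in the input length.

The ellipsoid method \citep{gls} finds a feasible point within $\eta'$ of the optimum in time polynomial in the input length and $\log(1/\eta')$. The $n$-fold product of $\eps$ has expected utility $((\E^Q[\eps^h])^n-1)/h$, or $n\E^Q[\log\eps]$ if $h=0$. It therefore suffices to take $\log(1/\eta')$ polynomial in $n$, the input length and $\log(1/\eta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eigen}}
We first collect some properties of the function $I$ in \eqref{dfn:I}. We call $y>0$ a \emph{smooth point} if $I$ is differentiable at $y$.

\begin{lem}\label{lem:I}
Let $U$ be regular. Then $I$ is finite, non-increasing and right-continuous, $I(y)>1$ for small $y$, and $I(y)\to0$ as $y\to\infty$. Almost every $y$ is smooth. For each smooth $y$ there are $C,\tau_0>0$ such that, for all $z\geq0$ and $0\leq\tau\leq\tau_0$,
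\begin{align}\label{ineq:stable}
U(I(y))-U(z)\geq y(I(y)-z)+\tau|z-I(y)|-C\tau^2.
\end{align}
\end{lem}
\begin{proof}
By upper semicontinuity and sublinear growth, the maximizers form a non-empty compact set. The maximum $V(y)$ is finite and convex in $y$, and hence continuous. By the definition of $V$,
\begin{align}\label{ineq:V}
V(y')\leq V(y)-(y'-y)I(y').
\end{align}
Adding the same inequality with $y$ and $y'$ exchanged shows that $I$ is non-increasing. It is therefore differentiable almost everywhere. As $y'\downarrow y$, the values $I(y')$ increase to some $z\leq I(y)$. This $z$ is a maximizer at $y$ by upper semicontinuity, so $z=I(y)$.

If $U(z_0)>U(1)$, then for small $y$ the point $z_0$ beats every $z\leq1$, so $I(y)>1$. For $y\geq1$ and $z>0$, optimality gives $y(I(y)-z)\leq U(I(1))-U(z)$. Hence $I(y)\to0$.

Finally, let $y$ be smooth and $y'=y\pm\tau$. For small $\tau$ we have $|I(y')-I(y)|\leq C\tau$, so \eqref{ineq:V} gives
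\begin{align*}
U(z)-yz\leq V(y')+(y'-y)z\leq V(y)+(y'-y)(z-I(y))+C\tau^2.
\end{align*}
Choosing the sign of $y'-y$ opposite to that of $z-I(y)$ proves \eqref{ineq:stable}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eigen}]
Let $\phi(s)=I(e^s)$, and suppose that every matrix $(\phi(s_i+s_j))_{i,j}$ has at most one positive eigenvalue. Matrices of order two then have non-positive determinant, so
\begin{align*}
\phi(s+t)^2\geq\phi(2s)\phi(2t).
\end{align*}
By Lemma \ref{lem:I}, the set $\{\phi>0\}$ is an interval $(-\infty,b)$ with $b\leq\infty$. On this interval, $\log\phi$ is midpoint concave and monotone, and hence concave.

Suppose that $b=\infty$ and $\log\phi$ is affine. Then $I(y)=cy^{-k}$ with $c,k>0$. By \eqref{ineq:V} in both directions, $V'=-I$. Differentiating $U(I(y))=V(y)+yI(y)$ gives $U'(z)=(z/c)^{-1/k}$ on $(0,\infty)$. Moreover, $U(0)=U(0+)$ by monotonicity and upper semicontinuity. So $U$ is a power utility, which we excluded.

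In the remaining cases, there is a real $k$ such that $\psi(s)=e^{ks}\phi(s)$ tends to zero as $s\to\pm\infty$. If $b<\infty$, any large $k$ works by concavity. If $b=\infty$, take $-k$ strictly between the limiting slopes of $\log\phi$.

Fix $s_0$ with $\psi(2s_0)>0$, and consider the four points $s_0\pm t$ and $s_0\pm2t$. As $t\to\infty$, the matrix $(\psi(s_i+s_j))_{i,j}$ converges to
\begin{align*}
\psi(2s_0)\left[\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].
\end{align*}
For large $t$ it therefore has two positive eigenvalues. It is congruent to $(\phi(s_i+s_j))_{i,j}$ through a diagonal matrix, which is a contradiction.
\end{proof}

\subsection{The construction}\label{sec:construction}
Fix $n\geq2$ and a regular utility $U$ that is not a power utility. We first choose finitely many constants that depend only on $U$ and $n$, and then turn a graph into a testing problem. The letters $c,C>0$ and the $O$-notation refer to constants that depend only on $U$ and $n$, and may change between occurrences.

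\medskip\noindent\textit{A direction of strict convexity.}
Choose $z_0>0$ with $I(z_0^n)>1$. By Lemma \ref{lem:eigen} and rescaling, choose $z_1,\dots,z_\ell>0$ such that $(I(z_0^{n-2}z_iz_j))_{i,j\geq1}$ has two positive eigenvalues. Let $\B=\{0,\dots,\ell\}$. By right-continuity, both properties survive if we multiply all $z_b$ by a common factor slightly above one. Since $I$ has countably many discontinuities, we may thus assume that it is continuous at all products $z_{b_1}\cdots z_{b_n}$.

For $p\in\mathbb{R}^{\B}$, define the polynomial
\begin{align*}
G(p)=\sum_{\mathbf b\in\B^n}I(z_{b_1}\cdots z_{b_n})\,p(b_1)\cdots p(b_n).
\end{align*}
For a probability vector $q$ on $\B$, let $p_0(b)=q_bz_b$. As $q$ approaches the point mass at $0$, the ratio $G(p_0)/p_0(\B)^n$ tends to $I(z_0^n)>1$. The Hessian of $G$ at $p_0$ tends to a positive multiple of $(I(z_0^{n-2}z_bz_{b'}))_{b,b'\in\B}$.

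We can therefore fix a positive rational $q$ such that $G(p_0)>p_0(\B)^n$ and the Hessian is positive definite on some plane. This plane contains a non-zero vector orthogonal to the gradient of $G$ at $p_0$. Write this vector as $(q_bz_bu_b)_b$, and put
\begin{align*}
p_t(b)=q_bz_b(1+tu_b).
\end{align*}
Then $t\mapsto G(p_t)^{1/n}$ has a positive second derivative at $t=0$.

\medskip\noindent\textit{The arc.}
For $\delta>0$, let $T$ be uniform on $\{\delta,2\delta,\dots,(n+1)\delta\}$. For a tuple $\mathbf b$ of at most $n$ elements of $\B$, define
\begin{align*}
m(\mathbf b)=\E\Big[\prod_iz_{b_i}(1+Tu_{b_i})\Big],
\end{align*}
which equals one for the empty tuple. Let
\begin{align*}
\gamma(t)=\Big(\sum_{\mathbf b\in\B^n}I(m(\mathbf b))\,p_t(b_1)\cdots p_t(b_n)\Big)^{1/n}.
\end{align*}
As $\delta\to0$, the coefficients $I(m(\mathbf b))$ converge to those of $G$. So for small $\delta$,
\begin{align}\label{ineq:arc}
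p_t>0,\quad\gamma(t)>p_t(\B)\quad\textnormal{and}\quad\gamma''(t)>0,\qquad\textnormal{for }0\leq t\leq(n+2)\delta.
\end{align}
By the same continuity, \eqref{ineq:arc} holds for small $\delta$ if we also multiply all $z_b$ by any common factor close enough to one. For almost every factor, all $m(\mathbf b)$ with $\mathbf b\in\B^n$ are smooth points. We fix $\delta$ and such a factor, which we absorb into the $z_b$.

We also fix $\omega\in(0,1/2)$ with the following property. For every $s\in[0,\omega]$, some probability distribution on the points $(a+s)\delta$, $a=1,\dots,n+1$, has the same first $n$ moments as $T$. Such an $\omega$ exists because the weights solve a Vandermonde system, depend continuously on $s$, and are positive at $s=0$.

\medskip\noindent\textit{Constants for the rare outcomes.}
Define
\begin{align*}
J(y)=\sum_{\mathbf b\in\B^{n-2}}I(y\,m(\mathbf b))\,p_0(b_1)\cdots p_0(b_{n-2}),
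\end{align*}
so that $J=I$ if $n=2$. This function is non-increasing, positive near zero, and tends to zero at infinity. Hence $J(\zeta^2(1-\rho^2))>2J(\zeta^2)$ on a non-empty open set of pairs $(\zeta,\rho)\in(0,\infty)\times(0,1)$. For these pairs,
\begin{align*}
a_+&:=J(\zeta^2(1-\rho^2))+J(\zeta^2(1+\rho^2))-2J(\zeta^2)>0,\\
a_-&:=J(\zeta^2(1-\rho^2))-J(\zeta^2(1+\rho^2))>0.
\end{align*}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Let $\mathcal Y$ be the set of all numbers
\begin{align}\label{eq:Y}
m(\mathbf b)\,\zeta^j\,\E\Big[\prod_{r=1}^j(1+\rho\sigma_r\xi_{i_r})\Big],
\end{align}
where $0\leq j\leq n$, $\mathbf b\in\B^{n-j}$, $\sigma_r=\pm1$, and the indices $i_r$ are arbitrary. This set is finite, because only the pattern of equalities among the indices matters. Its elements with $j=0$ are smooth points. For fixed $\rho$ and almost every $\zeta$, so are the others.

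We fix a pair $(\zeta,\rho)$ in the open set for which all of $\mathcal Y$ is smooth. Finally, we fix $s_+,s_-\in(0,1/4]$ with $a_+s_+^2=a_-s_-^2=:a_0$.

\medskip\noindent\textit{The testing problem.}
Take a graph on $\{1,\dots,d\}$ with adjacency matrix $A$ and at least one edge, a threshold $\kappa\in[0,1]$, and a small $\theta>0$. Let $\mathcal D$ be the set of ordered pairs $(j,k)$ with $A_{jk}=1$, and let $N=|\mathcal D|$. The \emph{rare outcomes} are the pairs $(i,\sigma)\in\mathcal D\times\{\pm1\}$. Let $\X_0$ consist of $\B$ and the rare outcomes. The alternative is
\begin{align*}
Q(b)=\frac{q_b}{1+\theta},\qquad Q(i,\sigma)=\frac{\theta}{2N(1+\theta)}.
\end{align*}
For a function $v$ on the rare outcomes with $|v|\leq1$ and sum zero, define a measure on $\X_0$ by
\begin{align*}
p_{t,v}(b)=p_t(b),\qquad p_{t,v}(i,\sigma)=\frac{\theta\zeta}{2N}(1+v(i,\sigma)).
\end{align*}
This is affine in $(t,v)$. We use two kinds of components $w$, each with its own parameters $(t_w,v_w)$.

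To define the \emph{anchors}, take a list $\xi^1,\dots,\xi^K\in\{\pm1\}^{\mathcal D}$ such that the coordinates of a uniformly chosen member are $n$-wise independent uniform signs. The standard construction gives $K\leq(2N)^n$: evaluate all polynomials of degree below $n$ at $N$ points of a field of size $2^{\lceil\log_2N\rceil}$, and keep one bit of each value. For $l\leq K$ and $a\leq n+1$, the anchor $w=(l,a)$ has
\begin{align*}
t_w=(a+\omega l/K)\delta,\qquad v_w(i,\sigma)=\rho\sigma\xi^l_i.
\end{align*}

To define the \emph{graph components}, let $x$ be a probability vector on $\{1,\dots,d\}$. For $i=(j,k)\in\mathcal D$, put
\begin{align*}
v_x(i,\sigma)=e_i(x)+\sigma o_i(x),\qquad e_i(x)=s_+\,\textnormal{sign}(k-j)(x_j+x_k),\qquad o_i(x)=s_-(x_j-x_k).
\end{align*}
This is linear in $x$, with $|v_x|\leq1/2$ and $\sum_ie_i(x)=0$. The component for vertex $j$ has $t_w=0$ and $v_w=v_x$, where $x$ is the point mass at $j$.

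We now average the measures $p_{t_w,v_w}^n$ over the anchors. We choose $l$ uniformly, and then $a$ with the weights that reproduce the moments of $T$. Let $M$ be the density of this average with respect to $(1+\theta)^nQ^n$. At a sample consisting of $\mathbf b$ and the rare outcomes $(i_r,\sigma_r)$, it equals \eqref{eq:Y}. Our candidate e-value is
\begin{align*}
\eps^*=I(M)\quad\textnormal{on }\X_0^n.
\end{align*}
It takes values in the finite set $I(\mathcal Y)$, which does not depend on the graph or on $\theta$.

Define $\Gamma(t,v)=(\int\eps^*\,dp_{t,v}^n)^{1/n}$. Samples without a rare outcome contribute $\gamma(t)^n$ to the integral. Every other term contains the rare part of $p_{t,v}$, which has mass $\theta\zeta$ and changes by at most $\theta\zeta\|v-v'\|_\infty$ in total variation when $v$ is replaced by $v'$. Since $\eps^*$ is bounded and $\gamma$ is bounded away from zero, it follows that
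\begin{align}\label{eq:lip}
\Gamma(t,v)-\gamma(t)\textnormal{ is bounded by }C\theta\textnormal{ and is }C\theta\textnormal{-Lipschitz in }(t,v),
\end{align}
with respect to the supremum norm.

It remains to normalize. Let $\mu_0=n(n-1)a_0\zeta^2\theta^2/N^2$. Set $Z_w=\Gamma(t_w,v_w)$ for an anchor, and
\begin{align*}
Z_w=Z:=\left(\Gamma(0,0)^n+\mu_0\kappa\right)^{1/n}
\end{align*}
for a graph component. In both cases $Z_w=\gamma(t_w)+O(\theta)$. By \eqref{ineq:arc}, the measure $p_{t_w,v_w}/Z_w$ has mass less than one if $\theta\leq c$. We complete it to a distribution $P_w$ by putting the remaining mass on a new outcome $\bot_w$, to which $Q$ and all other components give no mass. We set $\eps^*=0$ outside $\X_0^n$.

The hypothesis $H$ is the convex hull of all $P_w$. It is a simplex, because the mixing weights can be read from the masses of the outcomes $\bot_w$. We write $P_x$ for the mixture of the graph components with weights $x$. Every $P\in H$ satisfies
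\begin{align}\label{ineq:bounded}
P\leq CQ\quad\textnormal{on }\X_0.
\end{align}

\begin{lem}\label{lem:instance}
The following statements hold whenever $\theta\leq cK^{-2}$.
\begin{enumerate}
\item There is a $\mu\geq c\theta^2/N^2$ such that, for all probability vectors $x^1,\dots,x^n$,
\begin{align*}
\E^{P_{x^1}\times\dots\times P_{x^n}}[\eps^*]=1+\mu\left(\binom n2^{-1}\sum_{r<r'}(x^r)^\top Ax^{r'}-\kappa\right)+O(\theta^3).
\end{align*}
\item If $\E^{P_x^n}[\eps^*]\leq1$ for every $x$, then $\eps^*$ is valid for $H^n$.
\item Let $\eta\geq0$ and suppose that $\E^{P_w^n}[\eps]\leq1+\eta$ for every anchor $w$. Then $\Delta(\eps):=\E^{Q^n}|\eps-\eps^*|$ satisfies
\begin{align*}
\E^{Q^n}[U(\eps^*)-U(\eps)]\geq c\min\{\Delta(\eps),\Delta(\eps)^2\}-C\eta.
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
\textit{First statement.}
We compare the integral of $\eps^*$ under $p_{0,v_{x^1}}\times\dots\times p_{0,v_{x^n}}$ with $\Gamma(0,0)^n$, by splitting according to the number of rare outcomes. Samples with no rare outcome contribute the same to both. So do samples with one, since $M$ does not depend on which rare outcome occurs and the total rare mass is always $\theta\zeta$. Samples with at least three contribute $O(\theta^3)$.

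Now suppose that exactly two given positions are rare, with weight vectors $x$ and $x'$. Summing over the other positions, their contribution is
\begin{align*}
\left(\frac{\theta\zeta}{2N}\right)^2\sum_{i,\sigma,i',\sigma'}J\left(\zeta^2(1+\rho^2\sigma\sigma'1\{i=i'\})\right)(1+v_x(i,\sigma))(1+v_{x'}(i',\sigma')).
\end{align*}
Separating the constant $J(\zeta^2)$ and summing over the signs, this equals
\begin{align*}
\theta^2\zeta^2J(\zeta^2)+\frac{\theta^2\zeta^2}{2N^2}\sum_i\left[a_+(1+e_i(x))(1+e_i(x'))-a_-o_i(x)o_i(x')\right].
\end{align*}
Since the $e_i$ sum to zero, the last sum is
\begin{align*}
Na_++2a_0\sum_{(j,k)\in\mathcal D}(x_jx'_k+x_kx'_j)=Na_++4a_0\,x^\top Ax'.
\end{align*}
The contribution therefore exceeds its counterpart in $\Gamma(0,0)^n$ by $\mu_0\binom n2^{-1}x^\top Ax'$. Summing over pairs of positions and dividing by $Z^n$ proves the claim, with $\mu=\mu_0/Z^n$.

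\medskip\noindent\textit{Second statement.}
For a probability vector $y$ on the components, let $t(y)$, $v(y)$ and $Z(y)$ be the $y$-averages of $t_w$, $v_w$ and $Z_w$. On $\X_0$, every $P\in H$ equals $p_{t(y),v(y)}/Z(y)$, where $y_w$ is proportional to the weight of $P_w$ divided by $Z_w$. So we must show that $\Gamma(t(y),v(y))-Z(y)\leq0$. We write this difference as $F_1(y)+F_2(y)$, where
\begin{align*}
F_1(y)&=\gamma(t(y))-\sum_wy_w\gamma(t_w),\\
F_2(y)&=\Gamma(t(y),v(y))-\gamma(t(y))-\sum_wy_w(Z_w-\gamma(t_w)).
\end{align*}

Group the components by the value of $t_w$. Each anchor is a group by itself, and the graph components form one group. The values of different groups are at least $\delta\omega/K$ apart. Let the heaviest group have mass $1-s$, and let $y'$ be $y$ conditioned on this group.

Two independent draws from $y$ fall in different groups with probability at least $s$. The variance of $t_w$ under $y$ is therefore at least $cs/K^2$. Since $\gamma''\geq c$, this gives $F_1(y)\leq-cs/K^2$.

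Next, $F_2(y')=\Gamma(t(y'),v(y'))-Z(y')\leq0$. For an anchor this holds with equality, and for the graph components it is our assumption. By \eqref{eq:lip} and $Z_w-\gamma(t_w)=O(\theta)$,
\begin{align*}
F_2(y)\leq F_2(y')+C\theta\|y-y'\|_1\leq2C\theta s.
\end{align*}
Hence $F_1(y)+F_2(y)\leq0$ if $\theta$ is at most a small constant times $K^{-2}$.

\medskip\noindent\textit{Third statement.}
For every anchor $w$,
\begin{align*}
\int\eps\,dp_{t_w,v_w}^n\leq(1+\eta)Z_w^n=(1+\eta)\int\eps^*\,dp_{t_w,v_w}^n.
\end{align*}
Averaging as in the definition of $M$ gives $\E^{Q^n}[M(\eps-\eps^*)]\leq C\eta$. Because $\mathcal Y$ is a finite set of smooth points, \eqref{ineq:stable} holds on it with common constants. We apply it with $y=M$ and $z=\eps$, and take expectations:
\begin{align*}
\E^{Q^n}[U(\eps^*)-U(\eps)]\geq\tau\Delta(\eps)-C\tau^2-C\eta,\qquad0\leq\tau\leq\tau_0.
\end{align*}
Choosing $\tau=\min\{\tau_0,\Delta(\eps)/(2C)\}$ completes the proof.
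\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use two published results. By \citet{motzkin}, the maximum of $x^\top Ax$ over probability vectors is $1-1/k_0$, where $k_0$ is the size of a largest clique. By \citet{karp}, $\mathsf{P}=\mathsf{NP}$ if an $\mathsf{NP}$-complete problem can be decided in polynomial time with an advice string of logarithmic length that depends only on the input length. The second result allows us to avoid any computability assumption on $U$.

\begin{proof}
We decide whether a graph on $d$ vertices has a clique of size $k$, where $2\leq k\leq d$. We may assume that the graph has an edge and that $d$ exceeds any given constant. Apply the construction with
\begin{align*}
\kappa=1-\frac12\left(\frac1k+\frac1{k-1}\right),\qquad\theta=d^{-(4n+1)},
\end{align*}
and set $\eta=\theta^7$. Since $N\leq d^2$ and $K\leq(2d^2)^n$, Lemma \ref{lem:instance} applies for large $d$. The maximum of $x^\top Ax$ is at least $\kappa+1/(2d^2)$ if there is a clique of size $k$, and at most $\kappa-1/(2d^2)$ otherwise. Moreover, $\mu/d^2\geq c\theta^2d^{-6}$, and $\theta^2d^{-6}/\theta^3\to\infty$.

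To obtain a rational input, replace each $P_w(z)$, $z\in\X_0$, by a rational number between $(1-\eta)P_w(z)$ and $P_w(z)$, and move the difference to $\bot_w$. Let $\widetilde H$ be the resulting simplex. Its description by inequalities is obtained by reading the weights from the outcomes $\bot_w$.

Setting an e-value to zero outside $\X_0^n$ preserves its validity and its expected utility, so we consider only such e-values. If $\eps$ is valid for $H^n$, it is valid for $\widetilde H^n$. If it is valid for $\widetilde H^n$, then
\begin{align}\label{ineq:rounded}
\E^{P^n}[\eps]\leq(1-\eta)^{-n}\leq1+C\eta,\quad\textnormal{for every }P\in H.
\end{align}
Write $v^*=\E^{Q^n}[U(\eps^*)]$.

Suppose first that there is no clique of size $k$. The first two statements of Lemma \ref{lem:instance} show that $\eps^*$ is valid, so
\begin{align*}
v_n(\widetilde H,Q)\geq v^*.
\end{align*}
By the third statement and \eqref{ineq:rounded}, every solution $\eps$ of the optimization task has $\min\{\Delta(\eps),\Delta(\eps)^2\}\leq C\theta^7$. For large $d$, this gives $\Delta(\eps)\leq\theta^3/2$.

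Suppose next that there is a clique of size $k$. The first statement gives an $x$ with $\E^{P_x^n}[\eps^*]\geq1+c\theta^2d^{-6}$. By \eqref{ineq:rounded} and \eqref{ineq:bounded}, every valid $\eps$ has $\Delta(\eps)\geq\theta^3$ for large $d$. The third statement then gives
\begin{align*}
v_n(\widetilde H,Q)\leq v^*-c\theta^6+C\theta^7\leq v^*-10\eta.
\end{align*}

A solution of either task therefore decides between the two cases, once $v^*$ and the entries of $\eps^*$ are known to within $\eta$.

It remains to bound the running time. The numbers of components, outcomes and samples are polynomial in $d$, and so is $1/\eta$. The reduction uses a fixed finite list of real constants: those chosen in Appendix \ref{sec:construction}, and the values $I(y)$ and $U(I(y))$ for $y\in\mathcal Y$. The entries of $\eps^*$ are looked up in this list. The numbers $v^*$ and $P_w(z)$ are obtained from it through sums of polynomially many bounded products, $n$th roots and divisions, where the roots and divisors are bounded away from zero. Also, $P_w(z)\geq c\theta/N$ on $\X_0$.

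The first $O(\log d)$ binary digits of the constants thus suffice for the required precision. We supply these digits as advice, and the result of \citet{karp} gives $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:betting}}
\begin{proof}
For a power utility, the optimizer in Proposition \ref{prp:power} is a betting e-value.

Otherwise, apply the construction to a single edge, for which $\max_xx^\top Ax=1/2$. Choose $\kappa$ with
\begin{align*}
\frac12<\kappa<\lfloor n^2/4\rfloor\Big/\binom n2,
\end{align*}
which is possible for every $n\geq2$. For small $\theta$, Lemma \ref{lem:instance} shows that $\eps^*$ is valid. It also shows that $\eps^*$ has expectation above one under the product of $\lfloor n/2\rfloor$ copies of one graph component and $\lceil n/2\rceil$ copies of the other.

Every betting e-value has expectation at most one under this product. By \eqref{ineq:bounded}, $\Delta(\eps)$ is bounded away from zero over betting e-values. By the third statement of Lemma \ref{lem:instance}, their expected utilities stay below that of $\eps^*$ by a fixed positive amount.
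\end{proof}

\subsection{Proof of Corollary \ref{cor:NP}}
\begin{proof}
The utility $U^{\textnormal{NP}}_\alpha$ is regular and not a power utility. Here $I(y)=1\{y<1\}/\alpha$, so every $y\neq1$ is smooth. All constants in Appendix \ref{sec:construction} can then be chosen rational, except for $s_+$ and $s_-$, which can be chosen algebraic. The reduction in the proof of Theorem \ref{thm:main} therefore needs no advice. Finally, dividing a level $\alpha$ test by $\alpha$ gives a valid e-value whose expected utility is the power divided by $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}
An instance of label cover is a bipartite graph with $m$ edges, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\delta>0$ there is a $\Sigma$ for which it is $\mathsf{NP}$-hard to distinguish instances where all edges can be satisfied from those where at most $\delta m$ can \citep{almss,raz}.

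\begin{proof}
Fix a rational $\delta\in(0,1/(9R))$. Number the pairs $(e,b)$ of an edge and a label by $j=1,\dots,L$, where $L=m|\Sigma|$. Let $x$ assign a probability vector $x_u$ on $\Sigma$ to every vertex $u$. For $j=((u,v),b)$, define
\begin{align*}
r_j=\sum_{a:\,\pi_{(u,v)}(a)=b}x_u(a),\qquad r_{-j}=x_v(b).
\end{align*}
Then $S(x)=\sum_{j=1}^Lr_jr_{-j}$ is the expected number of satisfied edges when labels are drawn independently from $x$.

Let $\nu=\delta/|\Sigma|$, $B=\lceil\max(16L^2/\delta,\,2m/\nu^2)\rceil$ and $s=1/(8LB^L)$. Let $Q$ be uniform on $\{\pm1,\dots,\pm L\}$, and on these outcomes let
\begin{align*}
P_x(j)=sB^j(r_j+\nu).
\end{align*}
These masses sum to at most $1/2$. For each vertex $u$ and label $a$, add an outcome with mass $x_u(a)$ divided by twice the number of vertices. Put the remaining mass on one more outcome. Since $x$ can be read from $P_x$, the set $H$ of all $P_x$ has a description by linear inequalities of polynomial length.

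Let $\tau_0$ reject when both observations lie in $\{\pm1,\dots,\pm L\}$ and have a non-positive sum. Let $\beta$ be its power, and let $\alpha=9\delta ms^2$.

Suppose that at most $\delta m$ edges can be satisfied. Under $P_x^2$, the pairs with a negative sum have total probability at most $16L^2s^2/B\leq\delta ms^2$. The pairs with sum zero have total probability
\begin{align*}
2s^2\left(S(x)+2\nu m+\nu^2L\right)\leq8\delta ms^2.
\end{align*}
So $\tau_0$ has level $\alpha$, and $\beta_2(\alpha)\geq\beta$.

Suppose instead that $S(x)=m$ for some $x$, and that a test $\tau$ has level $R\alpha<ms^2$ and power at least $\beta$. Each pair with a positive sum has probability at least $s^2B\nu^2\geq2ms^2$ under $P_x^2$. The values of $\tau$ on these pairs therefore sum to at most $1/2$. Since $Q^2$ is uniform and $\tau$ is at least as powerful as $\tau_0$, the values of $1-\tau$ on the pairs with a non-positive sum also sum to at most $1/2$. In particular, $\tau\geq1/2$ on every pair with sum zero. This gives $\E^{P_x^2}[\tau]\geq s^2S(x)=ms^2$, a contradiction. The optimal power is attained by compactness, so $\beta_2(R\alpha)<\beta$.
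\end{proof}

\subsection{Proof of Proposition \ref{prp:approx}}
\begin{proof}
For the first statement, let $\tau$ maximize the power subject to $\E^{P^n}[\tau]\leq\alpha$ for every $P$ that is an average of $k$ vertices of $H$, with repetitions allowed. Its power is at least $\beta_n(\alpha)$. Given any $P\in H$, draw $k$ vertices independently according to mixing weights for $P$, and let $\widehat P$ be their average. Expanding $\widehat P^n$ and keeping only the terms that use $n$ different draws gives
\begin{align*}
\E[\widehat P^n]\geq\prod_{i=1}^{n-1}(1-i/k)\,P^n\geq\left(1-\tbinom n2/k\right)P^n.
\end{align*}
Hence $(1-\binom n2/k)\tau$ has level $\alpha$ for $H^n$.

For the second statement, the level follows from the validity of $\eps_n$. Let $Y=R\alpha\eps_n$, and let $\tau$ be any level $\alpha$ test. Applying \eqref{ineq:focn} with $h=0$ to $\tau/\alpha$ gives $\E^{Q^n}[\tau/Y]\leq1/R$. Since $Y+1/(4Y)\geq1$, we have
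\begin{align*}
\tau\leq\min(Y,1)+\frac{\tau}{4Y}.
\end{align*}
Taking expectations under $Q^n$ proves the result.
\end{proof}

\end{document}
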